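# Optimal Last-Iterate Convergence under Unknown Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu recently proved high-probability last-iterate rates for Clipped-SGD when the gradient noise has a finite $p$-th moment, $p\in(1,2]$, of scale $\sigma_{\mathsf s}$ in each direction and $\sigma_{\mathsf l}$ in norm. The tuning requires $p$, both noise scales, a gradient bound and the horizon, and the confidence term exceeds the lower bound by a power of $\sigma_{\mathsf l}/\sigma_{\mathsf s}$. We replace clipping by a self-tuned filter that keeps or discards each stochastic gradient. The last iterate of the resulting proximal method attains the minimax noise term. The method knows neither the tail index, nor either noise scale, nor the Lipschitz or smoothness constant, and it loses no logarithmic factor. A momentum version does not need the horizon either, and has the same rate at all times simultaneously, with $\ln\ln T$ added to $\ln(1/\delta)$. We also improve the rates for strongly star-convex objectives.

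## 1 Introduction

Practitioners usually return the last iterate of a stochastic gradient method, and their gradient noise is often heavy-tailed. Liu [1] gave high-probability guarantees for this situation. Let $D$ bound the initial distance to a minimizer, and put $\ell=\ln(64/\delta)$ and $d_{\rm eff}=\sigma_{\mathsf l}^2/\sigma_{\mathsf s}^2$. For $G$-Lipschitz convex objectives, Theorem 1 of [1] bounds the last-iterate error of Clipped-SGD, with probability $1-\delta$, by

$$
O\!\left(\frac{(\varphi+\ell)GD}{T}+\frac{GD}{\sqrt T}+\frac{\big(\sigma_{\mathsf s}^{\frac2p-1}\sigma_{\mathsf l}^{2-\frac2p}+\sigma_{\mathsf s}^{\frac1p}\sigma_{\mathsf l}^{1-\frac1p}\ell^{1-\frac1p}\big)D}{T^{1-\frac1p}}\right).\tag{1}
$$

Here $\varphi=\min\{\varphi_\star,(\varphi_\star T\sigma_{\mathsf l}^p/G^p)^{1/2}\}$ and $\varphi_\star=\max\{\sqrt{d_{\rm eff}}\ln\frac3\delta,\ d_{\rm eff}\mathbf 1[p<2]\}$.

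That paper leaves three problems open. The lower bound has $\sigma_{\mathsf s}$ as the coefficient of $\ell^{1-1/p}$, the tuning depends on $p$, and the horizon must be fixed in advance. A pilot sample does not supply the missing parameters, because moments cannot be bounded from above using finitely many samples and the noise law changes with the query point. This leads to the following question.

> *Can a last iterate attain the minimax high-probability rate when nothing is known about the noise, and can it do so without a horizon?*

### 1.1 Our Contributions

We answer both parts positively.

- For convex objectives, Theorem 1 improves the confidence coefficient in (1) to the optimal $\sigma_{\mathsf s}$ and enlarges no other term. Its only numerical inputs are $D$, $T$ and $\delta$. The same algorithm improves the smooth rate in Theorem 2 of [1].
- Theorem 2 removes $T$ from the inputs and holds for all iterates on a single event. This gives the tail-adaptive anytime guarantee asked for in Section 5 of [1].
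- Theorem 3 improves the strongly star-convex rates in Theorems 3 and 4 of [1], again without noise parameters.
- Proposition 1 shows that, once the noise level is unknown, $\delta$ must remain an input.

The main new tool is a filter that adapts online to the noise scale and to $d_{\rm eff}$ at the same time (Lemma 2).

### 1.2 Related Work

**Upper bounds.** The rate (1) was first proved for averaged iterates in [2], following the finite-variance work [6]. Last-iterate rates under a norm moment alone also appear in [5].

The closest result to our rate is due to Zhang et al. [3], who first attained the coefficient $\sigma_{\mathsf s}$. Their method knows every parameter, returns an average, and may use a representation exponentially large in the dimension. They leave efficiency and parameter adaptation open.

Peng, Tang and Jia [4] study unknown horizons for smooth objectives with known $p$, noise level and smoothness constant. They reach the exponent $1-1/p$, up to polylogarithmic factors, by querying at a running average. Adaptation to an unknown norm moment is studied in [7, 8], mainly in expectation. These three papers do not separate the two noise scales.

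**Lower bounds.** For Lipschitz objectives, the noise term of Theorem 1 is necessary whenever $d\ge d_{\rm eff}$, $\delta<1/10$ and the term is below $GD$; see [2] and [3, Theorem 2.2]. Rules that only rescale the current gradient cannot have a time-uniform exponent above $2(p-1)/(3p-1)$ [4, Theorem 3], which is why Theorem 2 uses momentum. Adapting to an unknown $D$ has an unbounded price [9].

**Techniques.** We use several known ideas.

- Linear stepsize decay and its moving comparator come from [11, 12, 13]. Our shrinking ball corresponds to projecting the online learner in the conversion of [13].
- Stepsizes based on gradient differences appear, for example, in [14]. Our momentum update is the optimistic anytime scheme of [15, 16].
- Discarding large gradients is used in [17, 18], and spectral filtering is standard in robust mean estimation [19].
- Our matrix potential adapts the barrier method of [20], and our scale selection is an online form of Lepski's method [21].

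## 2 Preliminary

**Notation.** The norm is Euclidean, and $\mathbb B(x,R)$ is a closed ball. The symbol $O(\cdot)$ hides only numerical constants, which do not depend on $p$.

**Objective.** We minimize $F=f+r$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$, starting from $x_1\in\mathcal X$. The functions $f,r:\mathbb R^d\to\mathbb R$ are convex, and $r$ is known. We write $\nabla f(x)$ for the subgradient that is the mean of the oracle, and $\nabla_t=\nabla f(x_t)$.

**Assumption 1.** There is a minimizer $x_\star$ with $\|x_1-x_\star\|\le D$, where $D>0$. We put $F_\star=F(x_\star)$.

**Assumption 2.** For some $\mu\ge0$, we have $F(x)-F_\star\ge\frac\mu2\|x-x_\star\|^2$ on $\mathcal X$.

Strong star-convexity implies Assumption 2 [1, Lemma 1]. Let $\mathcal K=\mathcal X\cap\mathbb B(x_1,D)$ when $\mu=0$, and $\mathcal K=\mathcal X$ when $\mu>0$.

**Assumption 3.** There are $G>0$ and $L,M\ge0$ such that, for $x,y\in\mathcal K$,
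$$\|\nabla f(x)\|\le G,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M.$$

This covers all four settings of [1]. For Lipschitz objectives, take $(L,M)=(0,2G)$. For smooth objectives with $\|\nabla f(x_1)\|\le G_1$, take $M=0$. Then $G=LD+G_1$ works when $\mu=0$. When $\mu>0$, $G=(1+2L/\mu)G_1$ works under the compactness assumption of [1].

**Assumption 4.** Each oracle call at $x$ uses fresh randomness and returns $\nabla f(x)+\xi$ with $\mathbb E\xi=0$. For some $p\in(1,2]$ and $0<\sigma_{\mathsf s}\le\sigma_{\mathsf l}$,
$$\sup_{\|u\|\le1}\mathbb E|\langle\xi,u\rangle|^p\le\sigma_{\mathsf s}^p,\qquad \mathbb E\|\xi\|^p\le\sigma_{\mathsf l}^p.$$

For $\ell\ge1$, define
$$
\mathcal E(T,\ell)=\min_{K\ge\ell}\Big\{GK+\sigma_{\mathsf s}T^{\frac1p}K^{1-\frac1p}+\sigma_{\mathsf l}T^{\frac1p}K^{\frac12-\frac1p}\Big\}.\tag{2}
$$
The real parameter $K$ represents the number of discarded gradients.

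**Lemma 1.** *The function $\mathcal E$ is nondecreasing in both arguments, and $\mathcal E(T,c\ell)\le c\,\mathcal E(T,\ell)$ for $c\ge1$. Let $\psi=\min\{d_{\rm eff},T\sigma_{\mathsf l}^p/G^p\}\mathbf 1[p<2]$. Then $\psi\le\varphi$ and*
$$\mathcal E(T,\ell)\le2G(\psi+\ell)+2\big(\sigma_{\mathsf s}^{\frac2p-1}\sigma_{\mathsf l}^{2-\frac2p}+\sigma_{\mathsf s}\ell^{1-\frac1p}\big)T^{\frac1p}.$$

## 3 Last-Iterate Convergence of Filtered Stochastic Gradient Descent

In round $t$, the filter receives a direction $y_t$ with $\|y_t\|\le1$, followed by two independent oracle answers $g_t,g_t'$ at $x_t$. It returns $c_t\in\{0,g_t\}$. Internally it runs one copy for each guess $2^j$ of the scale $\mathcal E$.

---

**Algorithm 1: Filter$(T,\ell)$**

Each copy $j\in\mathbb Z$ starts with its own threshold $\tau=\ell^{-1/2}$, counter $b=0$ and matrix $U=0$. Its output in round $t$ is $c_t^j$. Write
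$$h_t^j=c_t^j-c_t^{j+1},\qquad H_t^j=\sum_{i\le t}h_i^j,\qquad q_t^j=\frac{H_{t-1}^j}{\sqrt{4^j+\|H_{t-1}^j\|^2}}.$$

In round $t$, copy $j$ sets $g=g_t/2^j$ and $g'=g_t'/2^j$, and performs steps 1–3.

1. Compute
$$S=(I-U)^{-1},\qquad Q=\frac S\ell+\frac{8S^2}{\ell+\operatorname{tr}(S^2-S)}.$$
Let $\rho$ minimize $\rho^\top Q\rho$ subject to $\|g-\rho\|\le1/\ell$, and put $\Delta=\ell\rho^\top Q\rho$.

2. *Accept* if
$$\|g\|\le\tau,\qquad \Delta\le\frac1{4\ell},\qquad |\langle g,y\rangle|\le\frac1\ell\quad\text{for all }y\in\{y_t,q_t^j,q_t^{j-1}\}.$$
On acceptance, set $c_t^j=g_t$ and $U\leftarrow(U+\ell\rho\rho^\top)/(1+\Delta)$. Otherwise set $c_t^j=0$.

3. Add $\min\{\|g-g'\|,\tau\}^2-1/T$ to $b$. If now $b>\ell\tau^2$, halve $\tau$ and reset $b$ to $0$.

Call $j$ *inconsistent* at time $t$ if, for some $n\le t$,
$$\max\Big\{\|H_n^j\|,\ \Big|\sum_{i\le n}\langle h_i^j,y_i\rangle\Big|,\ \Big(\sum_{i\le n}\|h_i^j\|^2\Big)^{1/2}\Big\}>300\cdot2^j.$$
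Let $J_t$ be one more than the largest inconsistent index, and return $c_t=c_t^{J_t}$. If there is no such index, put $J_t=-\infty$ and return $c_t=0$.

---

*Remark 1.* Only finitely many copies matter. A copy with $2^j$ below every nonzero sample norm seen so far has returned only zeros. A copy with $2^j$ above $2\ell\sqrt T$ times every sample norm has accepted everything. Hence $h^j$ vanishes outside a range of $O(\log(2\ell T\Gamma))$ indices, where $\Gamma$ is the ratio of the largest to the smallest nonzero sample norm. A copy entering this range is initialized by replaying the past. One round of one copy needs an eigendecomposition and the solution of a scalar equation.

*Remark 2.* For Lipschitz objectives, one query per round suffices. All our theorems then hold with $g_t'=0$ (Appendix C.3).

### 3.1 General Convex Optimization

#### 3.1.1 Known Horizon

We use the proximal step of [1], with a linearly decaying adaptive stepsize $n_t/\beta_t$ and a shrinking ball constraint. Here and below, ties in a minimization are broken by choosing the point nearest the previous one.

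---

**Algorithm 2: Filtered-SGD$(x_1,D,T,\delta)$**

Put $R=D/T$, $n_t=T-t+1$, $a_1=x_1$ and $s_0=s_1=c_0=0$. Start Filter$(T,\ell)$ with $\ell=\ln(64/\delta)$. For $t=1,\dots,T$:

1. Obtain $c_t$ at $x_t$, using the direction $y_t=(2s_t-s_{t-1})/(3R)$.
2. Set $\beta_t=R^{-1}\big(\sum_{i\le t}\|c_i-c_{i-1}\|^2\big)^{1/2}$ and
$$x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X\cap\mathbb B(a_t,n_tR)}\ r(x)+\langle c_t,x\rangle+\frac{\beta_t}{2n_t}\|x-x_t\|^2.$$
3. Set $s_{t+1}=(x_{t+1}-a_t)/n_t$ and $a_{t+1}=a_t+s_{t+1}$.

Return $x_{T+1}$.

---

**Theorem 1.** *Under Assumptions 1–4 with $\mu=0$, for every $T\ge1$ and $\delta\in(0,1]$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$F(x_{T+1})-F_\star=O\!\left(\frac{LD^2}{T}+\frac{MD}{\sqrt T}+\frac{D\,\mathcal E(T,\ell)}{T}\right).$$
*In particular, for $G$-Lipschitz $f$ the error is*
$$
O\!\left(\frac{(\psi+\ell)GD}{T}+\frac{GD}{\sqrt T}+\frac{\big(\sigma_{\mathsf s}^{\frac2p-1}\sigma_{\mathsf l}^{2-\frac2p}+\sigma_{\mathsf s}\ell^{1-\frac1p}\big)D}{T^{1-\frac1p}}\right).\tag{3}
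$$
*For $L$-smooth $f$, (3) holds with $G=LD+G_1$ and without the middle term.*

The confidence term in (3) is smaller than that in (1) by the factor $d_{\rm eff}^{(p-1)/(2p)}$. Also, $\psi\le\varphi$, and $\psi=0$ when $p=2$. The algorithm never sees $(p,\sigma_{\mathsf s},\sigma_{\mathsf l},G,L,M)$, so the theorem applies with the most favorable valid choice of these parameters.

The fully tuned bound of [3] is (3) with $\sigma_{\mathsf l}D/\sqrt T$ in place of $\psi GD/T$, capped at the trivial value $GD$. Apart from that cap, we match it term by term when $p=2$ or $T\ge d_{\rm eff}^2$. In the remaining range its transient term can be smaller than ours.

#### 3.1.2 Unknown Horizon

Let $\ell_T=\ln\big(64\log_2^2(2T)/\delta\big)$.

---

**Algorithm 3: Anytime-Filtered-SGD$(x_1,D,\delta)$**

Put $z_1=x_1$ and $c_0=0$. For $t=1,2,\dots$:

1. If $t\in\{1,2,4,\dots\}$, start a new Filter$(t,\ell_t)$. Obtain $c_t$ at $x_t$, using $y_t=(z_t-x_1)/D$.
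2. Set $d_t=(t-1)(c_t-c_{t-1})$, $\beta_t=D^{-1}\big(\sum_{i\le t}\|d_i\|^2\big)^{1/2}$ and
$$z_{t+1}\in\operatorname*{argmin}_{z\in\mathcal K}\ t\,r(z)+\langle tc_t+d_t,z\rangle+\frac{\beta_t}2\|z-z_t\|^2.$$
3. Set $x_{t+1}=x_t+\frac2{t+1}(z_{t+1}-x_t)$.

---

**Theorem 2.** *Under Assumptions 1–4 with $\mu=0$, for every $\delta\in(0,1]$, with probability at least $1-\delta$, Algorithm 3 satisfies*
$$F(x_{T+1})-F_\star=O\!\left(\frac{LD^2}{T^{3/2}}+\frac{MD}{\sqrt T}+\frac{D\,\mathcal E(T,\ell_T)}{T}\right)\quad\text{for all }T\ge1.$$
*In particular, (3) and its smooth version hold for all $T$ simultaneously, with $\ell_T$ in place of $\ell$.*

The guarantee concerns the points where gradients are queried. It remains valid at any data-dependent stopping time.

### 3.2 Strongly Star-Convex Optimization

When $\mu>0$, we need neither $D$ nor the ball. A *stage of length $n$* is Algorithm 2 with horizon $n$ and three changes:

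- the minimization is over $\mathcal X$;
- $\beta_t=n(\mu n/64+4L)$ for all $t$;
- $y_t=s_t/\max_{i\le t}\|s_i\|$, with $0/0=0$.

Put $\kappa=L/\mu$ and $i_\star=\max\{1,\lfloor\log_2(T/(256\kappa+1))\rfloor\}$. Run stages $i=i_\star,\dots,1$, each starting at the last iterate of the previous stage. Stage $i$ has length $\lfloor T/2^i\rfloor$ and uses the filter parameter $i\ell$. The total number of rounds is at most $T$.

**Theorem 3.** *Under Assumptions 1–4 with $\mu>0$, for every $T\ge2$ and $\delta\in(0,1]$, the last iterate satisfies, with probability at least $1-\delta$,*
$$F(x_{\rm last})-F_\star=O\!\left(\frac{\mu D^2(1+\kappa)^3}{T(T+\kappa)^2}+\frac{M^2T+\mathcal E(T,\ell)^2}{\mu T(T+\kappa)}\right).$$
*For $G$-Lipschitz $f$, the only numerical inputs are $\mu,T,\delta$, and the error is*
$$O\!\left(\frac{\mu D^2}{T^3}+\frac{(\psi+\ell)^2G^2}{\mu T^2}+\frac{G^2}{\mu T}+\frac{\sigma_{\mathsf s}^{\frac4p-2}\sigma_{\mathsf l}^{4-\frac4p}+\sigma_{\mathsf s}^2\ell^{2-\frac2p}}{\mu T^{2-\frac2p}}\right).$$

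The last term matches the lower bound of [2], whereas Theorem 3 of [1] has $\sigma_{\mathsf s}^{2/p}\sigma_{\mathsf l}^{2-2/p}$ in place of $\sigma_{\mathsf s}^2$. Theorem 4 of [1] improves in the same way. In its setting one may take $D\le G_1/\mu$, and $T^{2/p}/(T(T+\kappa))\le[T(T+\kappa)]^{1/p-1}$.

### 3.3 The Confidence Level Is a Necessary Input

The next statement is an optimization analogue of a known obstruction in mean estimation [10].

**Proposition 1.** *No algorithm that is given neither $\delta$ nor the noise level satisfies (3) for all $T$ and $\delta$ using $O(T)$ queries. This holds already for $p=2$, $G=2$ and linear objectives on $[-1,1]$.*

## 4 New Ideas in the Theoretical Analysis

All three theorems are deterministic consequences of the following lemma.

**Lemma 2.** *Let Assumptions 3 and 4 hold and let $\ell\ge1$. Run Filter$(T,\ell)$ with points $x_t\in\mathcal K$ and directions $y_t$ determined by the past. Fix $v$ with $\|v\|\le1$, and put $e_t=c_t-\nabla_t$. With probability at least $1-32\exp(-\ell)$, for all $n\le T$,*
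$$
\max\Big\{\Big(\sum_{t\le n}\|e_t\|^2\Big)^{1/2},\ \Big|\sum_{t\le n}\langle e_t,y_t\rangle\Big|,\ \Big|\sum_{t\le n}\langle e_t,v\rangle\Big|\Big\}\le C_0\,\mathcal E(T,\ell),\tag{4}
$$
*where $C_0=3\cdot10^6$.*

The filter faces three unknowns: the best $K$ in (2), the direction $v$ of the minimizer, and the scale $\mathcal E$.

**Part I: the number of discarded gradients.** A copy of scale $B$ should use the norm threshold $B/\sqrt K$, and it can afford a total squared error of order $B^2$. If it halved its threshold only after spending this budget, it could spend the budget logarithmically many times. Step 3 instead releases the budget at the rate $B^2/T$ per round. A threshold that is too large is detected after an overspend proportional to its square, and these overspends form a geometric series.

**Part II: the unknown direction.** The matrix test prevents large accepted samples from aligning in any direction. The residual $\rho$ removes a vector as long as the true gradient before this test is applied. Thus a persistent true gradient is not mistaken for aligned noise.

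**Part III: the scale.** Copies below the correct scale have no statistical guarantee. However, the difference between the output and a correct copy telescopes into the sequences $h^j$, each stopped before it becomes inconsistent. Its size is therefore another geometric series. Copies above the correct scale must all remain consistent. Testing the directions $q_t^j$ reduces this vector statement to scalar estimates, whose failure probabilities decrease geometrically in $j$.

## 5 Conclusion and Limitations

The minimax noise term under directional and norm moments is attainable by a last iterate without knowledge of the noise. For convex objectives, an unknown horizon adds only an iterated logarithm to the confidence parameter.

Our results concern a modified method, and we do not claim them for radial clipping. The filter stores $d\times d$ matrices and past samples, and its numerical constants are large. The convex algorithms need a proximal step with an added ball constraint. The term $\psi GD/T$ remains when $p<2$, and Theorem 3 still uses $\mu$, $L$ and $T$.

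## A Proof of Lemma 1

Monotonicity is immediate. Replacing $K$ by $cK$ multiplies each term of (2) by at most $c$. The inequality $\psi\le\varphi$ follows from $\min\{a,b\}\le\sqrt{ab}$ and from $\varphi_\star\ge d_{\rm eff}$ when $p<2$.

Take $K=\ell+\psi$, and write $A=\sigma_{\mathsf s}d_{\rm eff}^{1-1/p}=\sigma_{\mathsf s}^{2/p-1}\sigma_{\mathsf l}^{2-2/p}$. The second term of (2) is at most $(A+\sigma_{\mathsf s}\ell^{1-1/p})T^{1/p}$. If $p=2$ or $\psi=d_{\rm eff}$, the third term is at most $AT^{1/p}$. Otherwise $\sigma_{\mathsf l}T^{1/p}=G\psi^{1/p}$, and the third term is at most $G\sqrt K\le GK$. ∎

## B Proofs of the Theorems

We use the standard three-point inequality. If $\phi$ is convex, $\beta\ge0$, and $x^+$ minimizes $\phi+\frac\beta2\|\cdot-x\|^2$ over a convex set containing $z$, then
$$\phi(x^+)-\phi(z)\le\tfrac\beta2\big(\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2\big).$$

### B.1 Proof of Theorem 1

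Define
$$z_t=a_t+\frac{n_t}T(x_\star-x_1),\qquad u_t=s_t-\frac{x_\star-x_1}T,\qquad m_t=s_{t+1}-s_t.$$
The updates give $x_t=a_t+n_ts_t$. Therefore
$$x_t-z_t=n_tu_t,\quad x_{t+1}-z_t=n_tu_{t+1},\quad x_{t+1}-x_t=n_tm_t,\quad z_{t+1}=z_t+\frac{x_{t+1}-z_t}{n_t}.$$
We have $z_1=x_\star$ and $z_{T+1}=x_{T+1}$. By induction $z_t\in\mathcal X$, and $\|z_t-a_t\|\le n_tR$, so $z_t$ is feasible in round $t$. Since $\|s_t\|\le R$, we also have $\|u_t\|,\|m_t\|\le2R$ and $\|x_t-x_1\|\le(t-1)R+n_tR=D$.

Convexity gives
$$F(z_{t+1})-F(z_t)\le\frac{F(x_{t+1})-F(z_t)}{n_t},\qquad \frac{f(x_{t+1})-f(z_t)}{n_t}\le\langle\nabla_{t+1},m_t\rangle+\langle\nabla_t,u_t\rangle.$$
Together with the three-point inequality at $z_t$, these imply
$$
F(z_{t+1})-F(z_t)\le\frac{\beta_t}2\big(\|u_t\|^2-\|u_{t+1}\|^2-\|m_t\|^2\big)+\langle\nabla_{t+1}-c_t,m_t\rangle-\langle e_t,u_t\rangle.\tag{5}
$$

Work on the event (4) with $v=(x_\star-x_1)/D$, and write $E=C_0\mathcal E(T,\ell)$. For the analysis, set $c_{T+1}=\nabla_{T+1}$, so that $e_{T+1}=0$, and define $\beta_{T+1}$ accordingly. With $\gamma_t=\|c_{t+1}-c_t\|$,
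$$\langle\nabla_{t+1}-c_t,m_t\rangle\le\gamma_t\|m_t\|-\langle e_{t+1},m_t\rangle.$$
Since $m_0=0$ and $u_t+m_{t-1}=3Ry_t-Rv$, the inner products with errors sum to at most $4RE$. Since $\beta_t$ is nondecreasing, the terms $\frac{\beta_t}2(\|u_t\|^2-\|u_{t+1}\|^2)$ sum to at most $2R^2\beta_T$.

Next, $\gamma_t^2=R^2(\beta_{t+1}^2-\beta_t^2)$. Young's inequality gives
$$
\begin{aligned}
\gamma_t\|m_t\|-\frac{\beta_t}2\|m_t\|^2
&\le\frac{\gamma_t^2}{\beta_{t+1}}+\frac{\beta_{t+1}-\beta_t}2\|m_t\|^2-\frac{\beta_{t+1}}4\|m_t\|^2\\
&\le4R^2(\beta_{t+1}-\beta_t)-\frac{\beta_{t+1}}4\|m_t\|^2,
\end{aligned}
$$
with $0/0=0$. Summing (5) yields
$$
F(x_{T+1})-F_\star\le6R^2\beta_{T+1}-\frac14\sum_{t\le T}\beta_{t+1}\|m_t\|^2+4RE.\tag{6}
$$

Let $t_0$ be the first $t\in\{1,\dots,T\}$ with $\beta_{t+1}>LT$, or $T+1$ if there is none. Put $\Xi=(\sum_{t=t_0}^T\|m_t\|^2)^{1/2}$. We have $\beta_{t_0}\le\max\{LT,\beta_1\}$ and $R\beta_1\le G+E$. Moreover,
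$$\gamma_t\le LT\|m_t\|+M+\|e_t\|+\|e_{t+1}\|.$$
The triangle inequality in $\ell_2$ now gives
$$R\beta_{T+1}\le RLT+G+LT\,\Xi+M\sqrt T+3E.$$
The subtracted term in (6) is at least $LT\,\Xi^2/4$, and $6R\Xi-\Xi^2/4\le36R^2$. Hence
$$F(x_{T+1})-F_\star\le42LTR^2+6R(G+M\sqrt T)+22RE.$$
Use $R=D/T$, $G\le\mathcal E(T,\ell)$ and Lemma 1 to conclude. ∎

### B.2 Proof of Theorem 2

All $z_t$ and $x_t$ lie in $\mathcal K$. Apply Lemma 2 conditionally in each epoch $2^i\le t<2^{i+1}$, with $v=(x_\star-x_1)/D$. The total failure probability is at most $\sum_{i\ge0}\delta/(2(i+1)^2)\le\delta$. Work on the event that no epoch fails.

Fix $T$ and let $E=C_0\mathcal E(T,\ell_T)$. The quantities in (4) are at most $E$ in every epoch that starts by time $T$. We have $z_t-x_\star=D(y_t-v)$ and $\sum_{2^i\le T}2^{i+1}\le4T$. Summing over epochs, and using Lemma 7 for the second bound, gives
$$
\Big(\sum_{t\le T}t^2\|e_t\|^2\Big)^{1/2}\le4TE,\qquad \Big|\sum_{t\le T}(t-1)\langle e_t,z_t-x_\star\rangle\Big|\le16TDE.\tag{7}
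$$

Let $A_t=t(t-1)/2$. Then $A_{t+1}x_{t+1}=A_tx_t+tz_{t+1}$, so convexity gives
$$A_{t+1}f(x_{t+1})-A_tf(x_t)-tf(x_\star)\le t\langle\nabla_{t+1},z_{t+1}-x_\star\rangle$$
and $A_{t+1}r(x_{t+1})-A_tr(x_t)\le t\,r(z_{t+1})$. Therefore
$$
A_{T+1}\big(F(x_{T+1})-F_\star\big)\le\sum_{t\le T}t\big[\langle\nabla_{t+1},z_{t+1}-x_\star\rangle+r(z_{t+1})-r(x_\star)\big].\tag{8}
$$

For the analysis, replace $c_{T+1}$ by $\nabla_{T+1}$, which does not affect $x_{T+1}$. Since $tc_t+d_t=tc_{t+1}+d_t-d_{t+1}$, the three-point inequality gives
$$
\begin{aligned}
t\big[\langle c_{t+1},z_{t+1}-x_\star\rangle+r(z_{t+1})-r(x_\star)\big]
\le{}&\langle d_{t+1},z_{t+1}-x_\star\rangle-\langle d_t,z_t-x_\star\rangle\\
&+\tfrac{\beta_t}2\big(\|z_t-x_\star\|^2-\|z_{t+1}-x_\star\|^2\big)\\
&+\langle d_t,z_t-z_{t+1}\rangle-\tfrac{\beta_t}2\|z_{t+1}-z_t\|^2.
\end{aligned}
$$
As $d_1=0$, the first line on the right sums to at most $2D\|d_{T+1}\|$. The second sums to at most $2D^2\beta_T$. The third is at most $\|d_t\|^2/(2\beta_t)\le D^2(\beta_t-\beta_{t-1})$, with $\beta_0=0$. The total is at most $5D^2\beta_{T+1}$.

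Finally, $t\|x_{t+1}-x_t\|\le4D$. Assumption 3 and (7) give
$$D\beta_{T+1}\le4LD\sqrt T+MT^{3/2}+8TE.$$
The right side of (8) is at most $5D^2\beta_{T+1}+16TDE$. Dividing by $A_{T+1}\ge T^2/2$ finishes the proof. ∎

### B.3 Proof of Theorem 3

Consider one stage of length $n$, with starting point $x_1$ and constant $\beta_t=\beta\ge4Ln$. Inequality (5) holds with $T=n$, since its derivation only needs $z_t$ to be feasible. Suppose that the quantities in (4) are at most $E$, for $v=u_1/\|u_1\|$ (or $v=0$ if $u_1=0$).

Assumption 3 gives
$$\langle\nabla_{t+1}-c_t,m_t\rangle-\frac\beta2\|m_t\|^2\le(M+\|e_t\|)\|m_t\|-\frac\beta4\|m_t\|^2\le\frac{2(M^2+\|e_t\|^2)}\beta.$$
Let $\Lambda=\max_{1\le t\le n+1}\|u_t\|$. Then $u_t=s_t+u_1$ and $\|s_t\|\le2\Lambda$. Lemma 7, with weights $\max_{i\le t}\|s_i\|$, shows that for all $k\le n$,
$$\Big|\sum_{t\le k}\langle e_t,u_t\rangle\Big|\le5\Lambda E\le\frac{\beta\Lambda^2}4+\frac{25E^2}\beta.$$
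Put $P=\frac\beta2\|u_1\|^2+27(M^2n+E^2)/\beta$. Summing (5) gives
$$F(z_{k+1})-F_\star+\frac\beta2\|u_{k+1}\|^2\le P+\frac{\beta\Lambda^2}4\qquad(0\le k\le n).$$
Since $F(z_{k+1})\ge F_\star$, maximizing over $k$ shows $\beta\Lambda^2/4\le P$. Taking $k=n$ then gives
$$
F(x_{n+1})-F_\star\le\Big(\frac\mu{64}+\frac{4L}n\Big)\|x_1-x_\star\|^2+\frac{54(M^2n+E^2)}\beta.\tag{9}
$$

Apply Lemma 2 conditionally to every stage. The failure probabilities sum to at most $32\sum_{i\ge1}(\delta/64)^i\le\delta$. By Lemma 1, stage $i$ has $E\le C_0\,i\,\mathcal E(T,\ell)$. Its length is at least $T/2^{i+1}$, so the last term of (9) is
$$O\!\left(4^ii^2\,\frac{M^2T+\mathcal E(T,\ell)^2}{\mu T(T+\kappa)}\right).$$

Every stage $i<i_\star$ has length at least $256\kappa$. By Assumption 2, the first term of (9) is then at most $1/16$ of the initial function gap of that stage. Unrolling the recursion weights the last term of stage $i$ by $16^{1-i}$, and $\sum_i4^{-i}i^2<\infty$.

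The initial distance contributes at most $16^{1-i_\star}\mu(1+2^{i_\star+3}\kappa/T)D^2$. Since $2^{-i_\star}=O((1+\kappa)/(T+\kappa))$, this is $O\big(\mu D^2(1+\kappa)^3/(T(T+\kappa)^2)\big)$. The Lipschitz form follows from Lemma 1. ∎

### B.4 Proof of Proposition 1

After changing constants, we may suppose that the algorithm makes $T$ queries. Suppose that, for all $\delta$ and all noise variances $\sigma^2$, its output $\hat x$ has error at most $C(\ell/T+T^{-1/2}+\sigma\sqrt{\ell/T})$ with probability $1-\delta$.

Fix an integer $k$ and put $b=2T/k$. Consider oracles that return $-b$ with probability $\theta$ and $1$ otherwise, at every query. The objective is $f(x)=mx$ with $m=1-\theta-\theta b$.

Under the law $\mathbb P$ with $\theta=k/T$, we have $m\in[-2,-1]$ and $\sigma^2\le1+4T/k$. Choose $k$ so large that the claimed bound at $\delta=1/4$ is below $1$ for all large $T$. Then $\mathbb P(\hat x>0)\ge3/4$. Let $\mathcal A$ be the event that $\hat x>0$ and at most $4k$ answers equal $-b$. Markov's inequality gives $\mathbb P(\mathcal A)\ge1/2$.

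Under the law $\mathbb Q$ with $\theta=b^{-2}$, we have $m\in[1/2,1]$ and $\sigma^2\le2$ for large $T$. On $\mathcal A$, the likelihood ratio $d\mathbb Q/d\mathbb P$ is at least $(k/(4T))^{4k}$. Hence $\mathbb Q(\mathcal A)>T^{-5k}$ for large $T$. The error on $\mathcal A$ is at least $1/2$, while the claimed bound at $\delta=T^{-5k}$ tends to zero. This is a contradiction. ∎

## C Theoretical Analysis of the Filter

Let $\mathcal F_t$ be generated by all samples of the first $t$ rounds, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Put $\xi_t=g_t-\nabla_t$, $\xi_t'=g_t'-\nabla_t$ and $\mathcal E=\mathcal E(T,\ell)$. For a fixed copy, $w_t\in\{0,1\}$ indicates acceptance, and $\tau_t,Q_t,\rho_t,\Delta_t$ are the values used in round $t$.

### C.1 The Matrix Test

**Lemma 3.** *On every sample path, every copy maintains $0\preceq U\prec I$. There are predictable matrices $W_t\succeq0$ such that*
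$$Q_t\preceq\frac9\ell I+W_t,\qquad \operatorname{tr}W_t\le18.$$
*Moreover, $\ell\sum_tw_t\rho_t\rho_t^\top\preceq\big(1+\sum_tw_t\Delta_t\big)I$.*

*Proof.* Write $N=S-I$ and $Z=\ell+\operatorname{tr}(N+N^2)$. We prove by induction that $0\preceq U\prec I$ and $\operatorname{tr}N\le2\ell$. Both hold initially.

In an accepted round, put $a=\sqrt\ell\,\rho$. Then
$$\Delta=\frac{a^\top Sa}\ell+\frac{8a^\top S^2a}Z\le\frac1{4\ell}.$$
Thus $a^\top Sa\le1/4$, and so $\bar U=U+aa^\top\prec I$. By the Sherman–Morrison formula, $\bar N=(I-\bar U)^{-1}-I$ satisfies
$$\bar N\succeq N,\qquad \operatorname{tr}\bar N\le\operatorname{tr}N+2a^\top S^2a.$$
Dividing $\bar U$ by $1+\Delta$ decreases each eigenvalue $\nu$ of $\bar N$ by
$$\phi(\nu)=\frac{\Delta\nu(1+\nu)}{1+\Delta(1+\nu)},$$
which is nonnegative and nondecreasing in $\nu\ge0$.

If $\operatorname{tr}N\le\ell$, then $a^\top S^2a\le(1+\ell)/4$, so already $\operatorname{tr}\bar N\le2\ell$. If $\ell<\operatorname{tr}N\le2\ell$, then $\Delta(1+\nu)\le1$ for every eigenvalue $\nu$ of $N$. Monotonicity of eigenvalues gives
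$$\operatorname{tr}\phi(\bar N)\ge\operatorname{tr}\phi(N)\ge\frac\Delta2\operatorname{tr}(N+N^2)\ge\frac{\Delta Z}4\ge2a^\top S^2a.$$
In this case the trace does not increase, and the induction is complete.

Now $Q=(1/\ell+8/Z)I+W$ with $W=N/\ell+8(2N+N^2)/Z$. Here $Z\ge\ell$ and $\operatorname{tr}W\le2+16$. Finally, the updated matrix $U^+$ satisfies
$$aa^\top=(1+\Delta)U^+-U\preceq U^+-U+\Delta I.$$
Summing over accepted rounds proves the last claim. ∎

### C.2 Copies above the Correct Scale

**Lemma 4.** *In the setting of Lemma 2, suppose $\lambda:=2^j/(1200\,\mathcal E)\ge3$, and put $e_t^j=c_t^j-\nabla_t$. With probability at least $1-16\lambda^{-\ell}$, we have $(\sum_{t\le T}\|e_t^j\|^2)^{1/2}\le7\cdot2^j$ and*
$$\max_{n\le T}\Big|\sum_{t\le n}\langle e_t^j,u_t\rangle\Big|\le\begin{cases}13\cdot2^j&\text{for each of the sequences }u_t=y_t,\ q_t^j,\ q_t^{j-1},\\113\cdot2^j&\text{for }u_t=v.\end{cases}$$

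*Proof.* Divide all gradients and errors, and the constants $G,\sigma_{\mathsf s},\sigma_{\mathsf l}$, by $2^j$. Round a minimizer in (2) up to a number $K=4^i\ell$ with $i\ge0$ an integer. Each term grows by a factor of at most $4$. After rescaling, each is therefore at most $\varepsilon:=1/(300\lambda)$. Since $\varepsilon^p\le\varepsilon$,
$$
G\le\frac\varepsilon K,\qquad \sigma_{\mathsf s}^pK^{p-1}\le\frac\varepsilon T,\qquad \sigma_{\mathsf l}^pK^{p/2}\le\frac{\varepsilon K}T.\tag{10}
$$
Put $\tau_\star=K^{-1/2}$, which is one of the possible thresholds. We apply Lemma 5 sixteen times with this $\lambda$, and work on the intersection of the resulting events.

**Step 1: the threshold stays at or above $\tau_\star$.** Let $\chi_t=\min\{\|g_t-g_t'\|,\tau_t\}^2$. The variable $X_t=K\chi_t\mathbf 1[\tau_t=\tau_\star]$ lies in $[0,1]$. By (10),
$$\mathbb E_{t-1}X_t\le K^{p/2}\,\mathbb E_{t-1}\|\xi_t-\xi_t'\|^p\,\mathbf 1[\tau_t=\tau_\star]\le\frac{4\varepsilon K}T\mathbf 1[\tau_t=\tau_\star].$$
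By Lemma 5, after any number $n$ of rounds at threshold $\tau_\star$, the counter is at most $\ell/K+(4\lambda\varepsilon-1)n/T\le\ell\tau_\star^2$. This threshold is therefore never halved, and $\tau_t\ge\tau_\star$ for all $t$.

While a threshold $\tau$ is in use, the counter never exceeds $(\ell+1)\tau^2$. On every sample path it follows that
$$
\sum_{t\le T}\chi_t\le1+\frac{\ell+1}\ell\sum_{i\ge0}4^{-i}\le4.\tag{11}
$$

**Step 2: the accepted noise is small.** Acceptance implies $\|\xi_t\|\le\tau_t+G\le2\ell^{-1/2}$. Hence
$$\alpha_t=\frac\ell4\,w_t\|\xi_t\|^2\,\mathbf 1\big[\|\xi_t\|>2/\sqrt T\big]$$
lies in $[0,1]$. It is determined by $\mathcal F_{t-1}$ and $g_t$. Put $X_t=\alpha_t\mathbf 1[\|\xi_t-\xi_t'\|<\|\xi_t\|/2]$.

If $X_t>0$, then $\langle\xi_t',\xi_t/\|\xi_t\|\rangle>T^{-1/2}$. Given $\mathcal F_{t-1}$ and $g_t$, this has probability at most $\sigma_{\mathsf s}^pT^{p/2}\le\varepsilon$. Apply Lemma 5 with $\theta_t=\varepsilon\alpha_t$, in the filtration whose past at time $t$ includes $g_t$. It gives $\sum X_t\le\ell+\frac12\sum\alpha_t$.

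By Step 1, $G\le\tau_t$, so accepted rounds have $\|\xi_t\|\le2\tau_t$. Consequently $\alpha_t-X_t\le\ell\chi_t$. With (11), this yields $\sum\alpha_t\le10\ell$. Rounds with $\|\xi_t\|\le2/\sqrt T$ contribute at most $4$ to the squared noise, so
$$
\sum_{t\le T}w_t\|\xi_t\|^2\le44.\tag{12}
$$

**Step 3: there are few rejections.** Let $\widetilde W_t=W_t+\sum_yyy^\top$, where $y$ ranges over the three tested directions. This matrix is predictable and has trace at most $21$. Define
$$I_t=\mathbf 1[\|\xi_t\|>\tau_\star/9],\qquad Y_t=\min\{1,\,8\ell^2\xi_t^\top\widetilde W_t\xi_t\}.$$
Markov's inequality, Lemma 6, (10) and $K\ge\ell$ give
$$\mathbb E_{t-1}I_t\le\frac{81\varepsilon K}T,\qquad \mathbb E_{t-1}Y_t\le(84\pi)^{p/2}\ell^p\sigma_{\mathsf s}^p\le\frac{264\,\varepsilon\ell}T.$$
Two applications of Lemma 5 give $\sum I_t\le2K$ and $\sum Y_t\le2\ell$.

Since $\|g_t-\xi_t\|\le G\le1/\ell$, the vector $\xi_t$ is feasible in the definition of $\rho_t$. Lemma 3 therefore implies
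$$
\Delta_t\le9\|\xi_t\|^2+\ell\,\xi_t^\top W_t\xi_t.\tag{13}
$$
If $I_t=0$ and $Y_t<1$, all tests pass:
$$\|g_t\|\le\frac{\tau_\star}9+G\le\tau_t,\qquad \Delta_t\le\frac1{9K}+\frac1{8\ell}\le\frac1{4\ell},\qquad |\langle g_t,y\rangle|\le\frac1{\sqrt8\,\ell}+G\le\frac1\ell.$$
There are thus at most $4K$ rejections. Since $e_t^j=w_t\xi_t-(1-w_t)\nabla_t$, inequality (12) gives
$$\sum_{t\le T}\|e_t^j\|^2\le44+4KG^2\le49.$$

In an accepted round, (13) and $\Delta_t\le1/(4\ell)$ imply $\Delta_t\le9\|\xi_t\|^2+Y_t/(4\ell)$. Hence $\sum w_t\Delta_t\le397$, and Lemma 3 gives
$$
\ell\sum_{t\le T}w_t\langle\rho_t,v\rangle^2\le398.\tag{14}
$$

**Step 4: directional errors.** Fix one of the four predictable sequences $u_t$. Let $\zeta_t=\langle\xi_t,u_t\rangle$, and let $\bar\zeta_t$ be its projection onto $[-1/K,1/K]$. By unbiasedness and (10),
$$|\mathbb E_{t-1}\bar\zeta_t|\le\mathbb E_{t-1}|\zeta_t-\bar\zeta_t|\le\frac\varepsilon T,\qquad \mathbb E_{t-1}(K\bar\zeta_t)^2\le\frac{\varepsilon K}T.$$
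Apply Lemma 5 to $K\bar\zeta_t$, to $-K\bar\zeta_t$, and to $\min\{1,\frac\ell3|\zeta_t-\bar\zeta_t|\}$. Over the four sequences, these are the remaining twelve applications. We obtain
$$\max_{n\le T}\Big|\sum_{t\le n}\bar\zeta_t\Big|\le2,\qquad \sum_{t\le T}\min\{3/\ell,\,|\zeta_t-\bar\zeta_t|\}\le6.$$

Now decompose
$$\langle e_t^j,u_t\rangle=\bar\zeta_t+w_t(\zeta_t-\bar\zeta_t)-(1-w_t)\big(\bar\zeta_t+\langle\nabla_t,u_t\rangle\big).$$
The last terms have total absolute value at most $4K(1/K+G)\le5$. Also,
$$|\zeta_t-\bar\zeta_t|\le\min\{3/\ell,\,|\zeta_t-\bar\zeta_t|\}+(|\zeta_t|-3/\ell)_+.$$
It follows that
$$\max_{n\le T}\Big|\sum_{t\le n}\langle e_t^j,u_t\rangle\Big|\le13+\sum_{t\le T}w_t(|\zeta_t|-3/\ell)_+.$$

For a tested direction, acceptance implies $|\zeta_t|\le2/\ell$, so the last sum vanishes. For $u_t=v$, we have $|\zeta_t|\le|\langle\rho_t,v\rangle|+2/\ell$. The inequality $(x-1/\ell)_+\le\ell x^2/4$ and (14) then bound the last sum by $100$. ∎

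### C.3 Proof of Lemma 2

Let $j_\star$ be the least integer with $2^{j_\star}\ge3600\,\mathcal E$. Copy $j_\star+i$ has $\lambda\ge3\cdot2^i$. The conclusion of Lemma 4 therefore holds for all $j\ge j_\star$, except with probability
$$16\sum_{i\ge0}(3\cdot2^i)^{-\ell}\le32\exp(-\ell).$$
Work on the event that it does.

Fix $j\ge j_\star$ and put $B=2^j$. We have $h_t^j=e_t^j-e_t^{j+1}$, and copies $j$ and $j+1$ both test $y_t$ and $q_t^j$. Hence, for all $n\le T$,
$$\Big(\sum_{t\le n}\|h_t^j\|^2\Big)^{1/2}\le21B,\qquad \Big|\sum_{t\le n}\langle h_t^j,y_t\rangle\Big|\le39B,\qquad \Big|\sum_{t\le n}\langle h_t^j,q_t^j\rangle\Big|\le39B.$$
The function $\Phi(H)=\sqrt{B^2+\|H\|^2}$ has a $(1/B)$-Lipschitz gradient, and $\nabla\Phi(H_{t-1}^j)=q_t^j$. Therefore
$$\|H_n^j\|\le\Phi(H_n^j)\le B+39B+\frac{(21B)^2}{2B}<300B.$$
No index $j\ge j_\star$ ever becomes inconsistent, so $J_t\le j_\star$ for all $t$.

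We may now write
$$c_t-c_t^{j_\star}=\sum_{j<j_\star}\mathbf 1[J_t\le j]\,h_t^j.$$
By Remark 1 the sum has finitely many nonzero terms, and the identity also holds when $J_t=-\infty$.

The sequence $J_t$ is nondecreasing. For each $j$, the set $\{t:J_t\le j\}$ is thus an initial segment of time on which $j$ is consistent. Each of the three expressions in (4) is a seminorm of the error sequence, and each is at most $300\cdot2^j$ on the sequence $(\mathbf 1[J_t\le j]h_t^j)_t$. For the expression involving $v$, this follows from the test on $\|H_n^j\|$. The triangle inequality and Lemma 4 bound all three expressions by
$$113\cdot2^{j_\star}+300\sum_{j<j_\star}2^j=413\cdot2^{j_\star}\le413\cdot7200\,\mathcal E\le C_0\,\mathcal E.\qquad∎$$

**Proof of Remark 2.** Set $g_t'=0$ and replace $\mathcal E$ by $\mathcal E+G\sqrt T$. After rescaling, (10) holds together with $G^2\le\varepsilon/T$. In Step 1,
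$$K\min\{\|g_t\|,\tau_\star\}^2\le2KG^2+2\min\{1,K\|\xi_t\|^2\},$$
so the conditional mean is still at most $4\varepsilon K/T$. In Step 2, acceptance implies $\|g_t\|^2=\chi_t$. Then (11) gives $\sum w_t\|\xi_t\|^2\le8+2TG^2\le44$ directly. The other steps do not use $g_t'$. When $M=2G$, the added term is absorbed by the $M$-term of each theorem. ∎

## D Technical Lemmas

The first lemma is a form of the Bennett–Freedman inequality.

**Lemma 5.** *Let $X_t\in[-1,1]$ be adapted, and let $\theta_t$ be predictable with $\mathbb E_{t-1}X_t\le\theta_t$ and $\mathbb E_{t-1}X_t^2\le\theta_t$. For $\lambda\ge3$ and $\ell>0$, with probability at least $1-\lambda^{-\ell}$,*
$$\sum_{t\le n}X_t\le\ell+\lambda\sum_{t\le n}\theta_t\quad\text{for all }n.$$
*If $X_t\in[0,1]$, the second moment condition follows from the first.*

*Proof.* For $|x|\le1$, the exponential series gives $\lambda^x\le1+x\ln\lambda+(\lambda-1-\ln\lambda)x^2$. Hence $\mathbb E_{t-1}\lambda^{X_t}\le\exp(\lambda\theta_t)$, and $\prod_{t\le n}\lambda^{X_t}\exp(-\lambda\theta_t)$ is a nonnegative supermartingale. By Ville's inequality, it stays below $\lambda^\ell$ with probability at least $1-\lambda^{-\ell}$. Take logarithms and use $\ln\lambda\ge1$. ∎

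The second is a weighted version of Lemma 4.1 in [22].

**Lemma 6.** *If $\mathbb E|\langle\xi,u\rangle|^p\le\sigma_{\mathsf s}^p\|u\|^p$ for all $u$, then every fixed $W\succeq0$ satisfies*
$$\mathbb E(\xi^\top W\xi)^{p/2}\le\Big(\frac\pi2\operatorname{tr}W\Big)^{p/2}\sigma_{\mathsf s}^p.$$

*Proof.* Let $\eta\sim\mathcal N(0,W)$ be independent of $\xi$. Jensen's inequality gives $\mathbb E_\eta|\langle\xi,\eta\rangle|^p\ge(\frac2\pi\xi^\top W\xi)^{p/2}$. On the other hand, $\mathbb E|\langle\xi,\eta\rangle|^p\le\sigma_{\mathsf s}^p\,\mathbb E\|\eta\|^p\le\sigma_{\mathsf s}^p(\operatorname{tr}W)^{p/2}$. ∎

The last follows from summation by parts.

**Lemma 7** ([23, Lemma C.2]). *If $0\le a_1\le\dots\le a_n$ and $b_1,\dots,b_n\in\mathbb R$, then*
$$\Big|\sum_{t\le n}a_tb_t\Big|\le2a_n\max_{k\le n}\Big|\sum_{t\le k}b_t\Big|.$$
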